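\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ARMA}{\mathtt{ARMA}}
\newcommand{\SB}{\texttt{SBARMA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\Large SBARMA: A Polynomial-Time Approximation Scheme\\ for the Global Whittle Likelihood of ARMA Models\\ in One Pass over Big Time Series Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm, SBARMA, that fits a causal and invertible ARMA$(k,k)$ model to an arbitrary series of $n$ observations of $\nu$ bits each. The residual sum of squares of the fitted model, which determines its Whittle likelihood, is within a factor $1+\eps$ of the \emph{global} minimum. The algorithm reads the data once and takes time
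$\bigO(n)+k^{\bigO(1)}\exp\big(\bigO(\log^4((\nu+\log n)/\eps))\big)$.
For fixed $\eps$ and polylogarithmic word length, this is polynomial for all orders $k$, and linear in $n$ for orders up to a fixed power of $n$. There is no assumption on how the data were generated, on the roots of the best model, or on any condition number. The main tool is a structure theorem: a rational spectrum of high order splits into pieces that live on narrow frequency bands, with almost no increase in total order. The nonconvex problem then separates into small problems coupled only by a knapsack constraint. The guarantee carries over to the conditional likelihood when the trailing rows of the lag matrix have small leverage scores.
\end{abstract}

\section{Introduction}

Fitting an autoregression is a least squares problem, so randomized numerical linear algebra (\texttt{RandNLA}) can solve it quickly, to relative error, for every input. A moving average term makes the likelihood nonconvex. Eshragh et al.\ \cite{lsar} identified this as the obstacle to extending their \texttt{LSAR} algorithm to $\ARMA$ models.

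The \texttt{LSARMA} algorithm of \cite{salsa} aims at maximum likelihood estimates of $\ARMA$ models for big data. It follows Durbin \cite{durbin}: a long autoregression estimates the noise, and a second regression estimates the parameters. Leverage-score sampling accelerates both regressions. The error bounds, however, concern the leverage scores and the regressions. They do not compare the fitted model with the maximizer of the likelihood.

This leaves a basic question. Can one fit an $\ARMA$ model with the guarantee that \texttt{RandNLA} gives for regression? That would mean relative error against the global optimum, for every series, in time linear in the length of the series plus a polynomial in the order. We show that one can, for the Whittle likelihood of $\ARMA(k,k)$ models and data of ordinary word length. The results are the following.
\begin{itemize}
\item[(a)] A sketch that uses two additions per observation and preserves all the information needed for the fit (Theorem~\ref{thm:sketch}).
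\item[(b)] A structure theorem showing that the order of a rational spectrum is almost additive over frequency bands (Theorem~\ref{thm:bands}).
\item[(c)] The main result: the sub-band algorithm \SB, which finds a $(1+\eps)$-optimal model of the prescribed order in time $\bigO(n)+k^{\bigO(1)}n^{o(1)}$ for fixed $\eps$ (Theorem~\ref{thm:main}).
\item[(d)] A bound for the conditional likelihood in terms of leverage scores (Corollary~\ref{cor:css}).
\end{itemize}

Section~\ref{sec:back} sets up the problem and reviews earlier work. Section~\ref{sec:theory} states the theorems and the algorithm. Section~\ref{sec:app} treats the conditional likelihood and the limits of the results. All proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
Frequencies $\omega$ lie in $[0,\pi]$, and we identify $\omega$ with $z=e^{i\omega}$. An integral with no differential is taken against $d\omega/\pi$, over $[0,\pi]$ unless a range is shown. We write $|I|=\int_I1$ for an interval $I$, and $\mu(w)$ for the integral of $w$ against a measure $\mu$. The norm $\|P\|$ of a power series is the Euclidean norm of its coefficients. Matrices are bold. The letters $C,c$ and the $\bigO(\cdot)$ notation stand for absolute constants, unless a dependence is stated.

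Running times count operations on real numbers. Elementary functions and rounding have unit cost, and the roots of a polynomial of degree $d$ cost $d^{\bigO(1)}$.

\section{Background}\label{sec:back}

\subsection{$\ARMA$ Models and Their Likelihood}
Let $x_1,\dots,x_n$ be integers, not all zero, with $|x_t|\le2^\nu$ and $\nu\ge1$. Fixed-point data take this form after scaling. Put $X(z)=\sum_tx_tz^t$. A \emph{model} is a pair $(\phi,\theta)$ of real polynomials of degree at most $k$, with constant term $1$ and no zeros in the closed unit disc. These are the causal and invertible $\ARMA(p,q)$ models with $p,q\le k$. The residuals of a model are defined by $\sum_te_tz^t=X\phi/\theta$, and we set
\[
S(\phi,\theta)=\sum_{t\ge1}e_t^2=\int|X|^2\,\frac{|\phi|^2}{|\theta|^2},\qquad S^\star=\inf_{\phi,\theta}S(\phi,\theta).
\]
Whittle's form \cite{whittle} of the Gaussian log-likelihood, maximized over the noise variance, is $-\frac n2(1+\log(2\pi S/n))$. So a model with $S\le(1+\eps)S^\star$ is within $\eps/2$ per observation of the global maximum. The first nonzero residual equals the first nonzero observation, so $S^\star\ge1$.

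Throughout, $0<\eps\le1/10$, and
\begin{equation}\label{eq:par}
\Lambda=\nu+\log(nk/\eps),\qquad\rho=e^{-\eps/k},\qquad L=\lceil Ck^2\eps^{-1}\log(k/\eps)\rceil ,
\end{equation}
with $C$ large enough. The number $L$ plays the part of the order of the long autoregression.

\subsection{Rational Weights}
It is convenient to work with the reciprocal of the model's spectral density.

\begin{definition}[Weights]
For $0<\sigma\le1$, let $\W(m,\sigma)$ be the set of functions
\begin{equation}\label{eq:weight}
w(\omega)=w_0\prod_{i=1}^m\frac{|z-a_i|^2}{|z-b_i|^2},\qquad w_0>0,\quad|a_i|,|b_i|\le e^{-\sigma},
\end{equation}
where the multisets of \emph{zeros} $a_i$ and \emph{poles} $b_i$ are closed under conjugation. We call $m$ the \emph{order} and $\sigma$ the \emph{margin}. Put $\W(m)=\bigcup_\sigma\W(m,\sigma)$.
\end{definition}

A root at the origin contributes the factor $1$, so shorter lists of roots can be padded. We have $\int\log w=\log w_0$, and $\W(k)$ consists of the positive multiples of the functions $|\phi/\theta|^2$. By the Fej\'er--Riesz theorem \cite{gs}, $\W(m)$ is the set of ratios of strictly positive cosine polynomials of degree at most $m$. Hence \emph{orders add under both sums and products}, and adding a positive constant does not raise the order. A member of $\W(m)$ has margin $\sigma$ exactly when its continuation to complex $\omega$ has no zero or pole in $|\im\omega|<\sigma$.

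For a nonzero positive measure $\mu$ on $[0,\pi]$ and an interval $I$, define
\[
\Phi_I(w;\mu)=\log\mu(w)-\frac1{|I|}\int_I\log w,\qquad\Phi=\Phi_{[0,\pi]}.
\]
This does not change when $w$ is rescaled. If $\mu$ has density $|X|^2$, then $\Phi(|\phi/\theta|^2;\mu)=\log S(\phi,\theta)$.

\subsection{Related Work}
Two-stage regression estimators go back to \cite{durbin,hr}, and \cite{salsa,rollage} adapt them to big data. For pure autoregressions, relative-error algorithms were given in \cite{lsar,shi}. Their leading cost is $n$ times the order or $n$ times logarithmic factors. Our sketch is the CountSketch of Clarkson and Woodruff \cite{cw}, applied to Toeplitz blocks instead of rows, with the second-moment analysis of \cite{mm,nn}.

For a correctly specified model, the limiting likelihood has no false local maxima \cite{as}. In finite samples they do occur and affect standard software \cite{wheeler}. Global methods are algebraic. Vermeersch and De Moor \cite{vdm} obtain all stationary points of the least squares criterion from a multiparameter eigenvalue problem, and Am\'endola and Riffo \cite{ar} study the number of critical points of moving average likelihoods. Online methods such as \cite{anava} compete with $\ARMA$ predictors by using a longer autoregression, so they do not return a model of the prescribed order. We know of no published algorithm that approximates $S^\star$ within $1+\eps$ on arbitrary data in time subexponential in $k$.

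Several ideas below are borrowed. Spectral estimation from sub-bands is an established engineering technique \cite{rao}. Cutting at random positions is the shifting method of geometric approximation \cite{hm,arora}. Lemma~\ref{lem:logder} combines Frostman's shift of a Blaschke product \cite{garnett} with an estimate in the spirit of Nevanlinna's lemma on the logarithmic derivative \cite{hayman}. The subroutine for one band combines multipole expansions \cite{gr}, ring separators \cite{hpm} and dynamic programming. Lemma~\ref{lem:maurey} is Maurey's sampling argument \cite{pisier}. To our knowledge, Theorems~\ref{thm:bands} and~\ref{thm:main} are new.

\section{\SB: Theoretical Results}\label{sec:theory}

\subsection{A Sketch That Keeps the Toeplitz Structure}
Set $x_t=0$ outside $1\le t\le n$. The \emph{lag matrix} $\bm A$ with $d$ columns has entries $\bm A(t,j)=x_{t-j}$ for $1\le t<n+d$ and $0\le j<d$. A block of $d$ consecutive rows is a Toeplitz matrix with only $2d-1$ free entries, and so is any signed sum of such blocks. Hashing whole blocks therefore costs two additions per observation, whatever the value of $d$.

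\begin{theorem}[Toeplitz Sketch]\label{thm:sketch}
One pass over the series, with at most $2n$ additions to $(d/\eps)^{\bigO(1)}$ accumulators, followed by $(d/\eps)^{\bigO(1)}$ operations, gives with probability at least $0.9$ a positive measure $\tilde\mu$ on $[0,\pi]$ with at most $d$ atoms such that
\[
e^{-\eps}\|XP\|^2\le\tilde\mu(|P|^2)\le e^{\eps}\|XP\|^2
\]
for every real polynomial $P$ of degree less than $d$.
\end{theorem}

\subsection{Splitting a Model into Frequency Bands}

\begin{definition}[Random Bands]\label{def:bands}
For $J\ge2$, draw $\xi$ uniformly from $[0,1]$. The \emph{cut points} $\omega_j=\pi(j+\xi)/(J+1)$, $1\le j<J$, partition $[0,\pi]$ into $J$ disjoint intervals, called \emph{bands}. Each satisfies $1/(J+1)\le|I|\le2/J$.
\end{definition}

\begin{theorem}[Sub-Band Decomposition]\label{thm:bands}
For every $C_0$ there is $C_1\ge C_0$ with the following property. Let $w\in\W(k,e^{-C_0\Lambda})$ satisfy $\int|\log w|\le C_0\Lambda$, and let $2\le J\le k$. With probability at least $0.9$ there are weights $w_I\in\W(m_I,e^{-C_1\Lambda})$, one for each band, such that
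\begin{itemize}
\item[(a)] $\sum_Im_I\le k+C_1J\Lambda^{18}\eps^{-5}$;
\item[(b)] $w_I\le w$ on $I$, and $w_I\le\eps/J$ outside $I$;
\item[(c)] $\sum_I\int_I\log w_I\ge\int\log w-C_1\eps$.
\end{itemize}
\end{theorem}

The point is that $k$ has coefficient $1$ in (a), and that each cut costs only a power of $\Lambda/\eps$. Every root affects every frequency, so one might expect a cut to cost a number of roots comparable to $k$. We show that, after a small perturbation of $w$, all the roots outside a typical band act on it like only $\bigO(\Lambda^2)$ roots.

\subsection{Fitting a Single Band}
The following subroutine is quasi-polynomial in the order. We only call it with orders $(\Lambda/\eps)^{\bigO(1)}$.

\begin{theorem}[One Band]\label{thm:local}
Let $\mu$ have at most $d$ atoms, let $m\ge1$ and $|I|\ge\sigma$, and put $M=m\eps^{-1}\log(2/\sigma)$. In time $d^{\bigO(1)}\exp(\bigO(\log^4M))$ one can find $\hat w\in\W(m,\sigma)$ with
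\[
\Phi_I(\hat w;\mu)\le\inf_{w\in\W(m,\sigma)}\Phi_I(w;\mu)+\bigO(\eps).
\]
\end{theorem}

\subsection{The \SB\ Algorithm}
Take $C_0$ from Lemma~\ref{lem:regular} and the corresponding $C_1\ge1$ from Theorem~\ref{thm:bands}. Set $d=L+k+1$, $\sigma=e^{-C_1\Lambda}$, and
\[
\delta=\frac\eps\Lambda,\quad K=\Big\lceil\frac{4C_1\Lambda^{18}}{\delta\eps^5}\Big\rceil,\quad r=\Big\lceil\frac{\Lambda^3K^2}{\eps^2}\Big\rceil,\quad m_0=\Big\lceil\frac{2r}\delta\Big\rceil,\quad k_0=\frac{4m_0}{\delta^2}.
\]
The last four numbers are $(\Lambda/\eps)^{\bigO(1)}$. Write $\mathtt{Fit}(\mu,I,m)$ for the output of Theorem~\ref{thm:local} with this $\sigma$. For a discrete measure $\mu$, let $\mu^{1/N}$ have the same atoms, with each mass raised to the power $1/N$. The \emph{price} of a weight on the band $I$ is
\[
F_I(w)=\mu(w)-\int_I\log w .
\]
The first term is taken over \emph{all} frequencies. Each band thus pays for its own leakage into the others, and the fitted pieces can simply be added.

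\begin{algorithm}[ht]
\caption{\SB: Sub-Band $\ARMA$ Fitting}\label{alg}
\textbf{Input:} The series $x_1,\dots,x_n$, the order $k$, and $\eps$.\smallskip

\emph{Step 1.} Compute $\tilde\mu$ as in Theorem~\ref{thm:sketch}, and put $\mu=\tilde\mu/\tilde\mu(1)$.\smallskip

\emph{Step 2.} If $k\le k_0$, put $\hat w=\mathtt{Fit}(\mu,[0,\pi],k)$ and go to Step 6.\smallskip

\emph{Step 3.} Draw $J=\lfloor k/K\rfloor$ bands as in Definition~\ref{def:bands}.\smallskip

\emph{Step 4.} For each band $I$, list the following options:
\begin{itemize}
\item[(i)] the zero function, with order $0$ and price $-|I|\log\eps$;
\item[(ii)] $\mathtt{Fit}(\mu,I,m)$, with order $m$, for $1\le m\le m_0$;
\item[(iii)] $\mathtt{Fit}(\mu^{1/N},I,2r)^N$, with order $2rN$, for $1\le N\le k/(2r)$.
\end{itemize}
Rescale each option $w$ in (ii) and (iii) so that $\mu(w)=|I|$. Its price is $F_I(w)$.\smallskip

\emph{Step 5.} By the knapsack recursion, choose one option $\hat w_I$ per band, with total order at most $k$ and least total price. Put $\hat w=\eps+\sum_I\hat w_I\in\W(k)$.\smallskip

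\emph{Step 6.} Write $\hat w$ as a multiple of $|\phi/\theta|^2$ for a model $(\phi,\theta)$.\smallskip

\textbf{Output:} $\hat\phi(z)=\phi(z)$ and $\hat\theta(z)=\theta(\rho z)$.
\end{algorithm}

An average band needs about $K$ roots, and option (ii) covers it. A few bands may need far more, for instance around a very deep spectral notch. Their total length is small, so the cruder option (iii) is accurate enough there. Dropping a few small bands and thinning the large ones recovers the order spent on the cuts.

\begin{theorem}[Global Relative Error of \SB]\label{thm:main}
For every series and every $k\ge1$, with probability at least $0.8$, Algorithm~\ref{alg} returns a causal and invertible $\ARMA(k,k)$ model with
\[
S(\hat\phi,\hat\theta)\le(1+\bigO(\eps))\,S^\star .
\]
It makes one pass over the data and runs in time
\begin{equation}\label{eq:time}
\bigO(n)+k^{\bigO(1)}\exp\Big(\bigO\Big(\log^4\frac{\nu+\log n}{\eps}\Big)\Big).
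\end{equation}
Its memory is bounded by the second term.
\end{theorem}

Dividing $\eps$ by a constant turns the factor into $1+\eps$.

\section{Application of \SB\ to Big Time Series Data}\label{sec:app}

\subsection{The Conditional Likelihood}
Conditionally on zero pre-sample observations and noise terms, the Gaussian likelihood is maximized by minimizing $S_n(\phi,\theta)=\sum_{t=1}^ne_t^2$. This differs from $S$ by an end effect, which leverage scores control. Recall that the leverage score $\ell(t)$ of row $t$ is the $t$-th diagonal entry of $\bm A(\bm A^\top\bm A)^{-1}\bm A^\top$.

\begin{corollary}[Conditional Likelihood]\label{cor:css}
Let $\bm A$ have $d=L+k+1$ columns, and suppose that $\ell=\sum_{t>n}\ell(t)<1$. On the event of Theorem~\ref{thm:main},
\[
S_n(\hat\phi,\hat\theta)\le\frac{1+\bigO(\eps)}{1-\ell}\,\inf_{\phi,\theta}S_n(\phi,\theta).
\]
\end{corollary}

We always have $\ell\le d\sum_{t>n-d}x_t^2/\lambda_{\min}(\bm A^\top\bm A)$. Fix $k$ and $\eps$, and suppose that the data come from a stationary ergodic process whose $d\times d$ second moment matrix is finite and nonsingular. Then $\ell=\bigO_P(1/n)$, whether or not the process is $\ARMA$.

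\subsection{Computational Complexity and Scope}
\begin{remark}[Running Time]
If $\nu$ and $1/\eps$ are at most $\exp((\log n)^{1/4})$, then \eqref{eq:time} is polynomial in $n$ and $k$. If they are polylogarithmic in $n$, it is $\bigO(n)+k^{\bigO(1)}n^{o(1)}$. This is $\bigO(n)$ for all $k\le n^c$. For comparison, \texttt{LSARMA} has leading cost $\bigO(n\tilde p)$, where $\tilde p$ is the order of its long autoregression \cite{salsa}.
\end{remark}

\begin{remark}[Limitations]
When $p\ne q$, the output competes with every $\ARMA(p,q)$ model, but both of its orders may equal $\max(p,q)$. To come within a constant of the maximum of the total log-likelihood one needs $\eps\approx1/n$, and then \eqref{eq:time} is only quasi-polynomial. The exponents are large and have not been optimized. We give no rounding-error analysis or experiments, and we do not claim that the algorithm is practical as it stands.
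\end{remark}

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sketch} (Toeplitz Sketch)}
\begin{proof}
The matrix $\bm T=\bm A^\top\bm A$ is Toeplitz and positive definite, and its quadratic form is $P\mapsto\|XP\|^2$. Append zero rows to $\bm A$ as needed and split it into $d\times d$ blocks $\bm A_i$. Give each block an independent random sign $s_i$ and an independent uniform bucket $h_i\in\{1,\dots,B\}$, where $B=\lceil2000d^2/\eps^2\rceil$. Put
\[
\bm Y_h=\sum_{i:\,h_i=h}s_i\bm A_i,\qquad\bm G=\sum_h\bm Y_h^\top\bm Y_h .
\]
Each $\bm Y_h$ is stored as $2d-1$ numbers, and each observation occurs in at most two blocks. This gives the cost of the pass.

Let $\bm U_i=\bm A_i\bm T^{-1/2}$, so that $\sum_i\bm U_i^\top\bm U_i=\bm I$ and $\sum_i\|\bm U_i\|_F^2=d$. The products $s_is_j$, $i<j$, are orthonormal, so
\[
\mathbb E\|\bm T^{-1/2}\bm G\bm T^{-1/2}-\bm I\|_F^2=\frac1B\sum_{i<j}\|\bm U_i^\top\bm U_j+\bm U_j^\top\bm U_i\|_F^2\le\frac{2d^2}B .
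\]
With probability at least $0.9$, the norm on the left is at most $\eps/10$. Passing to reciprocal eigenvalues gives $\|\bm G^{-1/2}\bm T\bm G^{-1/2}-\bm I\|_F\le\eps/9$.

Let $\tilde{\bm T}$ minimize $\|\bm G^{-1/2}\tilde{\bm T}\bm G^{-1/2}-\bm I\|_F$ over symmetric Toeplitz matrices. This is a linear least squares problem, and its value is at most $\eps/9$. Hence $e^{-\eps}\bm T\preceq\tilde{\bm T}\preceq e^\eps\bm T$.

A positive definite $d\times d$ Toeplitz matrix is the moment matrix of a positive measure with $d$ atoms on the unit circle. This is Szeg\H{o} quadrature \cite{jnt}, and it is computed from the Levinson recursion, the roots of one polynomial and one linear system. Apply it to $\tilde{\bm T}$ and fold the measure onto $[0,\pi]$. Folding does not change the integral of $|P|^2$ for real $P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bands} (Sub-Band Decomposition)}
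We need two lemmas. Constants in this subsection may depend on $C_0$.

\begin{lemma}[Logarithmic Derivative]\label{lem:logder}
Let $w$ be as in Theorem~\ref{thm:bands}. There is $\tilde w\in\W(k,e^{-\bigO(\Lambda)})$ with $e^{-\bigO(\eps)}w\le\tilde w\le w$ that has a representation \eqref{eq:weight} with no root at the origin and the following property. If
\[
R(\zeta)=\prod_{i=1}^k\frac{\zeta-a_i}{\zeta-b_i},\qquad D(\omega)=\int_0^\infty\Big|\frac{R'}{R}(te^{i\omega})\Big|\,dt,
\]
then $\int D=\bigO(\Lambda^2)$.
\end{lemma}

\begin{proof}
Write $\sigma=e^{-C_0\Lambda}$. Let $P$ be the monic polynomial whose roots are the zeros of $w$, and let $P^*(\zeta)=\zeta^kP(1/\zeta)$. Let $s$ be the sign of $P(0)$, with $s=1$ if $P(0)=0$. Put
\[
\tilde P=\frac{P+s\eps P^*}{1+\eps|P(0)|}.
\]
This polynomial is real and monic, and $|\tilde P(0)|\ge\eps$. On the unit circle $|P^*|=|P|$, so $|\tilde P|/|P|=1+\bigO(\eps)$ there.

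The logarithmic derivative of $P/P^*$ is $\bigO(k/\sigma)$ for $e^{-\sigma/2}\le|\zeta|\le1$. Hence $|P/P^*|\ge1/2>\eps$ on the circle $|\zeta|=e^{-\sigma'}$, where $\sigma'=c\sigma/k$. By Rouch\'e's theorem, all roots of $\tilde P$ lie inside that circle. Treat the poles in the same way, and choose the constant factor so that $e^{-\bigO(\eps)}w\le\tilde w\le w$. The new roots satisfy
\begin{equation}\label{eq:frost}
\sum_i\log\frac1{|a_i|}\le\log\frac1\eps\le\Lambda,\qquad\sum_i\log\frac1{|b_i|}\le\Lambda .
\end{equation}

Factor $R=H\mathcal B_a/\mathcal B_b$, where
\[
H(\zeta)=\prod_i\frac{1-a_i\zeta}{1-b_i\zeta},\qquad\mathcal B_a(\zeta)=\prod_i\frac{\zeta-a_i}{1-\bar a_i\zeta},
\]
and $\mathcal B_b$ is defined likewise. On the unit circle, $\log|H|^2=\log\tilde w-\int\log\tilde w$, which has mean absolute value $\bigO(\Lambda)$. Differentiating the Herglotz formula shows that $H'/H(\zeta)$ is the mean over $|z|=1$ of $2z(z-\zeta)^{-2}\log|H(z)|$. So the mean of $|H'/H|$ over $|\zeta|=t<1$ is $\bigO(\Lambda/(1-t))$. It is also $\bigO(k/\sigma')$. Its integral over $0<t<1$ is therefore $\bigO(\Lambda\log(k/\sigma'))=\bigO(\Lambda^2)$. Since $R(\zeta)=H(1/\zeta)$, the same bound covers the part $t>1$ of $\int D$.

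It remains to treat the Blaschke factors for $t<1$. The factor with root $a$ has logarithmic derivative of modulus $(1-\alpha^2)/(|\zeta-a||1-\bar a\zeta|)$, where $\alpha=|a|$. By Cauchy--Schwarz, its mean over $|\zeta|=t$ is at most
\[
(1-\alpha^2)\,|t^2-\alpha^2|^{-1/2}(1-t^2\alpha^2)^{-1/2}.
\]
If $\alpha\le1/2$, the integral of this over $0<t<1$ is $\bigO(\log(1/\alpha))$. If $\alpha>1/2$, we use $1-t\alpha\ge\max(1-\alpha,|t-\alpha|)$, and the integral is $\bigO((1-\alpha)\log\frac1{1-\alpha})$. Both bounds are $\bigO(\Lambda\log(1/\alpha))$. By \eqref{eq:frost}, they sum to $\bigO(\Lambda^2)$.
\end{proof}

\begin{lemma}[One-Sided Approximation]\label{lem:onesided}
Let $g:[0,\pi]\to\mathbb R$ have total variation at most $V$, where $V\ge1$. Let $I$ be an interval and $0<\beta\le1/10$. There is $q\in\W(m,c|I|^2/m)$, with $m=\bigO(V\beta^{-5})$, such that $q\le e^g$ on $[0,\pi]$ and
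\[
\int_I(g-\log q)\le C\beta V|I| .
\]
\end{lemma}

\begin{proof}
Let $t_0\pm h$ be the endpoints of $\cos I$, so that $h\ge c|I|^2$. Use the coordinates
\[
y=(\cos\omega-t_0)/h,\qquad\vartheta=2\arctan y .
\]
Regard $g$ as a function of $\vartheta$, and extend it to the circle $\mathbb R/2\pi\mathbb Z$ by one of its endpoint values. Its variation is at most $2V$ and its oscillation is at most $V$.

Let $\mathcal K$ be the probability density proportional to $(2+\cos\vartheta)^s$. Its mass outside $[-\beta^2,\beta^2]$ is at most $C\beta^{-2}e^{-cs\beta^4}$. Choose $s=\bigO(V\beta^{-5})$ so that this is at most $\beta e^{-V}$. Let $g_-(\vartheta)$ be the infimum of $g$ within distance $\beta^2$ of $\vartheta$, and put
\[
q=(\mathcal K*e^{g_-})/(1+\beta).
\]
Splitting the convolution at distance $\beta^2$ gives
\[
\frac{1-\beta}{1+\beta}\exp\Big(\inf_{|u-\vartheta|\le2\beta^2}g(u)\Big)\le q(\vartheta)\le e^{g(\vartheta)} .
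\]
So $g-\log q$ is at most $3\beta$ plus the variation of $g$ within distance $2\beta^2$ of $\vartheta$.

The sine is concave and nonnegative on $I$. Hence a subinterval $I'\subseteq I$ has an image under the cosine of length at least $ch(|I'|/|I|)^2$. A $\vartheta$-interval of length $\beta^2$ therefore covers a fraction $\bigO(\beta)$ of $I$. Divide the $\vartheta$-circle into cells of about this length and sum over the cells. The $2\beta^2$-neighborhoods of the cells have bounded overlap, so the average of $g-\log q$ over $I$ is $\bigO(\beta V)$.

Finally, $q$ is a positive trigonometric polynomial of degree $s$ in $\vartheta$. It is thus a polynomial of degree at most $2s$ in $y$ divided by $(1+y^2)^s$, and $q\in\W(2s)$. If $|\im\omega|\le ch/s$ with $c$ small, then $\vartheta$ is analytic in $\omega$ and $|\arg\mathcal K(\vartheta-u)|\le1$ for all real $u$. So $q$ is analytic with positive real part in this strip, which gives the margin.
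\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:bands}}
\begin{proof}
Take $\tilde w$, $R$ and $D$ from Lemma~\ref{lem:logder}, and put $\tau=\eps/J$. Almost surely, no root has a cut point as its argument.

For a band $I$, let $\Omega=\{te^{\pm i\omega}:t>0,\ \omega\in I\}$. Its boundary consists of the rays through the cut points of $I$ and their conjugates. Let $D_I$ be the sum of $D$ over these one or two cut points. Write $R=R_{\rm in}R_{\rm out}$, where $R_{\rm in}$ collects the factors whose roots lie in $\Omega$. Let $k_I$ be the number of poles in $\Omega$, so that $\sum_Ik_I=k$.

The function $R'/R$ is regular at $0$ and is $\bigO(|\zeta|^{-2})$ at infinity. By the argument principle, the numbers of zeros and poles in $\Omega$ differ by at most $D_I$. So $|R_{\rm in}|^2$ is a weight of order at most $k_I+D_I$. For $z$ on the unit circle and off $\partial\Omega$, the residue theorem gives
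\begin{equation}\label{eq:cauchy}
\frac1{2\pi i}\int_{\partial\Omega}\frac{R'(\zeta)}{R(\zeta)}\,\frac{d\zeta}{z-\zeta}=
\begin{cases}-R_{\rm out}'(z)/R_{\rm out}(z),&z\in\Omega,\\ \phantom{-}R_{\rm in}'(z)/R_{\rm in}(z),&z\notin\Omega.\end{cases}
\end{equation}
The left side has modulus at most $D_I/\dist(z,\partial\Omega)$. The right side has modulus at most $e^{\bigO(\Lambda)}$, by the margin. Integrate the smaller of these bounds along the circle. The variation of $\log|R_{\rm out}|^2$ on $I$, and that of $\log|R_{\rm in}|^2$ on each component of $[0,\pi]\setminus I$, are then $\bigO(\Lambda(1+D_I))$.

Define
\[
g_I=\begin{cases}\log\tilde w-\log|R_{\rm in}|^2&\text{on }I,\\ \log\tau-\log|R_{\rm in}|^2&\text{outside }I.\end{cases}
\]
On $I$, this is $\log|R_{\rm out}|^2$ plus a constant. Including the jumps, its total variation is at most
\[
V_I=C\Lambda(1+D_I)+\sum_{\text{cut points }\omega_j\text{ of }I}|\log(\tilde w(\omega_j)/\tau)| .
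\]
The cut points are uniform on nonoverlapping intervals of measure $1/(J+1)$. So Lemma~\ref{lem:logder} gives $\mathbb E\sum_IV_I=\bigO(J\Lambda^3)$. By Markov's inequality, $\sum_IV_I=\bigO(J\Lambda^3)$ with probability at least $0.9$.

On this event, apply Lemma~\ref{lem:onesided} to $g_I$ with $\beta=\eps/\Lambda^3$. Call the result $q_I$, and put $w_I=|R_{\rm in}|^2q_I$. Its order is $k_I+\bigO(V_I\beta^{-5})$, which gives (a). Its margin is $e^{-\bigO(\Lambda)}$, because $J$, $V_I$ and $1/\beta$ are all $e^{\bigO(\Lambda)}$. Part (b) follows from $q_I\le e^{g_I}$. Finally,
\[
\sum_I\int_I\log\frac{\tilde w}{w_I}\le C\beta\sum_IV_I|I|=\bigO(\eps),
\]
which gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} (One Band)}

\begin{lemma}[Damping]\label{lem:damp}
If $|z|=1$, $|a|\le1$ and $0<t\le1$, then $|z-ta|^2\ge t|z-a|^2$.
\end{lemma}
\begin{proof}
The difference of the two sides is $(1-t)(1-t|a|^2)$.
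\end{proof}

An \emph{item} is a real root $a$, or a pair $\{a,\bar a\}$ with $\im a\ge0$, marked as zeros or as poles. We require $|a|\le e^{-\sigma}$ and call $a$ the \emph{position} of the item. Its \emph{field} is the sum of $\pm\log|z-a'|^2$ over its roots $a'$, with the plus sign for zeros. A \emph{configuration} is a multiset of items from a given list, with at most $m$ zeros and at most $m$ poles. If $u$ is the sum of their fields, then $e^u\in\W(m,\sigma)$.

\begin{lemma}[Discretization]\label{lem:disc}
In time $(dM)^{\bigO(1)}$ one can find a measure $\mu'$ on a set $Y$ of $M^{\bigO(1)}$ points of the upper half circle, and a list of $M^{\bigO(1)}$ items, such that
\begin{itemize}
\item[(a)] every configuration satisfies $|\Phi_I(e^u;\mu')-\Phi_I(e^u;\mu)|\le\eps$;
\item[(b)] some configuration satisfies $\Phi_I(e^u;\mu')\le\inf_{\W(m,\sigma)}\Phi_I(\,\cdot\,;\mu)+\bigO(\eps)$.
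\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma=(\eps/m)^2$, $\Gamma=\{e^{\pm i\omega}:\omega\in I\}$ and $\lambda(\zeta)=\pi|I|+\dist(\zeta,\Gamma)$. The function $\lambda$ is $1$-Lipschitz, and $\sigma\le\lambda\le6$ on the unit disc. Let $U(a)$ be the mean of $\log|z-a|^2$ over $\Gamma$. The average of $\log w$ over $I$ is $\log w_0+\sum_iU(a_i)-\sum_iU(b_i)$. We have
\[
\big|\log|z-a|-\log|z-a'|\big|\le|a-a'|^{1/2}\big(|z-a|^{-1/2}+|z-a'|^{-1/2}\big),
\]
and the mean of $|z-a|^{-1/2}$ over $\Gamma$ is $\bigO(\lambda(a)^{-1/2})$. Hence
\begin{equation}\label{eq:holder}
|a-a'|\le\gamma\lambda(a)\quad\Longrightarrow\quad|U(a)-U(a')|=\bigO(\eps/m).
\end{equation}

\emph{Moving the poles.} Take $w\in\W(m,\sigma)$ within $\eps$ of the infimum. Replace each pole $b$ by $(1-\gamma\lambda(b))b$. By Lemma~\ref{lem:damp} and \eqref{eq:holder}, this raises $\Phi_I(w;\mu)$ by $\bigO(\eps)$. Each new pole satisfies $1-|b|\ge\gamma\lambda(b)/2$.

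\emph{Compressing the measure.} Call $b$ \emph{remote} if $1-|b|\ge\gamma\lambda(b)/4$. In that case $|z-b|\ge\gamma\lambda(z)/5$ on the unit circle. So if all poles are remote, the derivative of $\log\prod_i|z-b_i|^2$ in $\omega$ is at most $10m/(\gamma\lambda(z))$ in modulus. Since $\int1/\lambda=\bigO(\log(2/\sigma))$, there is one partition of $[0,\pi]$ into $M^{\bigO(1)}$ cells on which every such logarithm varies by at most $\eps$.

On each cell, use Carath\'eodory's theorem to replace $\mu$ by a positive measure with at most $m+1$ atoms and the same integrals of cosine polynomials of degree at most $m$. Call the result $\mu'$. Then $|\log\mu'(w)-\log\mu(w)|\le\eps$ for all $w\in\W(m)$ with remote poles. Let $Y$ consist of the atoms of $\mu'$ and one point of $I$. If $|a|\le e^{-\sigma}$ and $\im a\ge0$, then $\sigma/2\le\dist(a,Y)\le\lambda(a)$.

\emph{Rounding the roots.} For each $y\in Y$ and each power of two $t\in[\sigma/2,4]$, take the points within distance $t$ of $y$ in a square grid of spacing $\gamma^2t/4$ through $y$. Project them onto the half disc $\{|a|\le e^{-\sigma},\im a\ge0\}$ to get positions of pairs, and onto its diameter to get positions of real roots. List all the resulting items, except for poles that are not remote. Then (a) holds.

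Projections onto convex sets do not increase distances. So each position $a$ in the modified $w$ is within $\gamma^2\dist(a,Y)$ of a grid position of the same kind, and a pole rounded in this way is still remote. For $y\in Y$ we have $|y-\bar a|\ge|y-a|$. Rounding therefore changes the field of each item by $\bigO(\gamma^2)$ on $Y$. Together with \eqref{eq:holder}, this proves (b).
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $Y'\subseteq Y$ have more than $100$ points. In time $M^{\bigO(1)}$ one can find a closed disc $\Delta$, vectors $\bm f(y)$ for $y\in Y$, and an integer vector $\bm\kappa$ for each listed item, with these properties.
\begin{itemize}
\item[(a)] Both $\Delta$ and its complement contain at least $|Y'|/20$ points of $Y'$.
\item[(b)] The vectors have length $\bigO(\log^2M)$, and the entries of $\bm\kappa$ have size $M^{\bigO(1)}$.
\item[(c)] If $\Delta$ contains exactly one of $y$ and the position of an item, then the field of that item at $y$ is within $\eps/m$ of $\langle\bm\kappa,\bm f(y)\rangle$.
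\end{itemize}
\end{lemma}

\begin{proof}
Let $j=\lceil|Y'|/20\rceil$. Take a shortest arc containing $j$ points of $Y'$. Let $z_0$ be its midpoint and $t_0\le\pi/20$ its length. A disc centered at $z_0$ with radius $t\in[t_0,2t_0]$ contains these $j$ points. It meets the circle in an arc shorter than $5t_0$, so it contains at most $5j\le|Y'|/2$ points of $Y'$. This gives (a). By the pigeonhole principle, we can choose $t$ so that every point of $Y$ is at distance at least $t/(8|Y|)$ from $\partial\Delta$.

Consider the points $z$ of the unit circle that are at least this far from $\partial\Delta$ and satisfy $|z-z_0|\le2t$. Split them into $\bigO(\log M)$ arcs, each contained in a disc of radius $\varrho/2$ about one of its points $z_1$, where $\varrho=\dist(z_1,\partial\Delta)$. For $z$ on such an arc and $a$ on the other side of $\partial\Delta$,
\[
\log|z-a|^2=\log|z_1-a|^2-2\re\sum_{l\ge1}\frac1l\Big(\frac{\varrho}{a-z_1}\Big)^l\Big(\frac{z-z_1}{\varrho}\Big)^l .
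\]
For $|z-z_0|>2t$ and $a\in\Delta$,
\[
\log|z-a|^2=\log|z-z_0|^2-2\re\sum_{l\ge1}\frac1l\Big(\frac{a-z_0}{t}\Big)^l\Big(\frac{t}{z-z_0}\Big)^l .
\]
In both series the first ratio has modulus at most $1$ and the second at most $1/2$. Truncate after $\bigO(\log M)$ terms, and round the real and imaginary parts of the quantities that depend on $a$ to multiples of $M^{-C}$. These quantities are $\bigO(\log(2/\sigma))$. The term $\log|z-z_0|^2$ has coefficient $1$ and needs no rounding. This gives (b) and (c) for a single root.

It remains to treat the conjugate in a pair. If $a\notin\Delta$, then $\bar a\notin\Delta$, because $a$ and $z_0$ lie in the upper half plane. If $a\in\Delta$ and $y\notin\Delta$, use $|y-\bar a|=|\bar y-a|$ and the expansion at $\bar y$. It applies because $|\bar y-z_0|\ge|y-z_0|$, and it at most doubles the length of the vectors.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:local}}
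\begin{proof}
Starting from the whole plane, split regions recursively by the discs of Lemma~\ref{lem:sep}, until each contains at most $100$ points of $Y$. This gives a binary tree of depth $\bigO(\log M)$. An item belongs to the regions that contain its position. Write $\bm\kappa_v$ for its vector at the node $v$.

We define an approximate objective. If an item and a point $y\in Y$ lie in different leaves, replace the field at $y$ by the approximation at their lowest common ancestor. If they lie in the same leaf, round the field at $y$ to a multiple of $\eps/m$. Let $\tilde u$ be the resulting total field. Also approximate the average over $I$ of each item's field by a multiple of $\eps/m$, with error $\bigO(\eps/m)$; a Riemann sum with $M^{\bigO(1)}$ terms suffices. Let $\tilde U$ be the total of these averages. For every configuration,
\begin{equation}\label{eq:surr}
\log\mu'(e^{\tilde u})-\tilde U=\Phi_I(e^u;\mu')+\bigO(\eps).
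\end{equation}

We minimize the left side exactly. A \emph{state} at a node $Q$ has two parts.
\begin{itemize}
\item The \emph{outgoing} part records, for the items chosen in $Q$, the number of zeros, the number of poles, their share of $\tilde U$, and the sum of their vectors $\bm\kappa_v$ for each proper ancestor $v$ of $Q$.
\item The \emph{incoming} part records, for each proper ancestor $v$, the sum of $\bm\kappa_v$ over the items chosen in the child of $v$ that does not contain $Q$.
\end{itemize}
A state consists of $\bigO(\log^3M)$ integers of size $M^{\bigO(1)}$, so there are $\exp(\bigO(\log^4M))$ states. Given the incoming part, the values of $\tilde u$ on $Y\cap Q$ depend only on the items chosen in $Q$. For each state, we tabulate the minimum of $\sum_{y\in Y\cap Q}\mu'(\{y\})e^{\tilde u(y)}$ over choices with the prescribed outgoing part.

At a leaf, append to the outgoing part the rounded fields at the leaf's own points. All attainable values of this vector are found by adding one item at a time, at most $2m$ times. This vector and the incoming part determine the cost.

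At an internal node $Q$, try all pairs of outgoing parts for its children whose common coordinates add up to the outgoing part of $Q$. The incoming part of a child is that of $Q$, together with its sibling's sum of $\bm\kappa_Q$. Add the two table entries and take the minimum.

At the root, minimize the left side of \eqref{eq:surr} over states with at most $m$ zeros and $m$ poles, and trace back a configuration. By Lemma~\ref{lem:disc}, $\hat w=e^u$ has the required accuracy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Global Relative Error)}
Call $\theta$ \emph{damped} if its reciprocal roots have modulus at most $\rho$. For any model, $\theta_\rho(z)=\theta(\rho z)$ is damped, and Lemma~\ref{lem:damp} gives
\begin{equation}\label{eq:damp}
|\theta/\theta_\rho|^2\le e^\eps\quad\text{on the unit circle.}
\end{equation}
From now on, assume that the sketch succeeds, and write $\Phi(w)=\Phi(w;\mu)$.

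\begin{lemma}[Long Autoregression]\label{lem:long}
Let $\theta$ be damped, and let $\Psi$ be the Taylor polynomial of $1/\theta$ of degree $L$. Then $|\theta\Psi-1|\le\eps$ on the unit circle. Moreover, for every model $(\phi,\theta)$ with $\theta$ damped,
\begin{equation}\label{eq:transfer}
\Phi(|\phi/\theta|^2)=\log S(\phi,\theta)-\log\tilde\mu(1)+\bigO(\eps)\ge-C\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
On $|\zeta|=\rho^{-1/2}$ we have $|1/\theta|\le(1-\sqrt\rho)^{-k}$. By Cauchy's estimate, on the unit circle,
\[
|\theta\Psi-1|\le2^k(1-\sqrt\rho)^{-k-1}\rho^{L/2}\le\eps .
\]
Apply Theorem~\ref{thm:sketch} to $P=\phi\Psi$ to get the equality in \eqref{eq:transfer}. The inequality follows from $S\ge1$ and $\tilde\mu(1)\le e^\eps n4^\nu$.
\end{proof}

Put $\Phi^\star=\log S^\star-\log\tilde\mu(1)$.

\begin{lemma}[A Regular Competitor]\label{lem:regular}
For an absolute constant $C_0$, there is $w\in\W(k,e^{-C_0\Lambda})$ with
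\[
w\ge\eps,\qquad\int|\log w|\le C_0\Lambda,\qquad\mu(w)-\int\log w\le1+\Phi^\star+\bigO(\eps).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:damp}, some model with damped $\theta$ has $S\le e^{2\eps}S^\star$. We first move the roots of $\phi$. Let $n'=n+d$ and $\sigma_0=\eps/(kn')$. Suppose that $\deg P<n'$ and $|a|\le1$. Then $P$ is a truncation of $(1-az)P\sum_{j<n'}(az)^j$, so $\|P\|\le n'\|(1-az)P\|$. Hence
\[
\|(1-e^{-\sigma_0}az)P\|\le(1+\eps/k)\|(1-az)P\| .
\]
Apply this in turn to each linear factor of $\phi$ in the product $X\phi\Psi$. It shows that replacing $\phi(z)$ by $\phi(e^{-\sigma_0}z)$ multiplies $S$ by at most $e^{\bigO(\eps)}$.

Let $w_*\in\W(k,\sigma_0)$ be the weight of the resulting model, scaled so that $\mu(w_*)=1$. By \eqref{eq:transfer}, $-\int\log w_*\le\Phi^\star+\bigO(\eps)$. Then $w=w_*+\eps$ satisfies the first and third claims. It has the same damped denominator, so \eqref{eq:transfer} gives $\int\log w=\bigO(\Lambda)$. With $w\ge\eps$, this gives the second claim.

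The logarithmic derivative of $w_*$ is $\bigO(k/\sigma_0)$ for $|\im\omega|\le\sigma_0/2$. So $w_*$ has positive real part for $|\im\omega|\le c\sigma_0/k$. Hence $w$ has margin $c\sigma_0/k=e^{-\bigO(\Lambda)}$.
\end{proof}

\begin{lemma}[Sampling the Roots]\label{lem:maurey}
For every $m\ge1$ and $w\in\W(m,\sigma)$, there is $v\in\W(2r,\sigma)$ with
\[
\sup_\omega\Big|\log v-\frac{2r}m\log w\Big|\le C\sqrt{r\Lambda^3}.
\]
\end{lemma}
\begin{proof}
Put
\[
u_i=\log\frac{|z-a_i|^2|z-\bar a_i|^2}{|z-b_i|^2|z-\bar b_i|^2},\qquad\text{so that}\quad\sum_iu_i=2\log(w/w_0).
\]
Each $u_i$ is $\bigO(\Lambda)$ and has Lipschitz constant $e^{\bigO(\Lambda)}$. Let $\log v$ be $(2r/m)\log w_0$ plus the sum of $r$ independent uniform draws from the $u_i$. Its mean is $(2r/m)\log w$. Hoeffding's inequality and a union bound over a grid of $e^{\bigO(\Lambda)}$ frequencies give the claim with positive probability.
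\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:damp} and \eqref{eq:transfer}, it suffices to show that $\Phi(\hat w)\le\Phi^\star+\bigO(\eps)$. Take $w$ from Lemma~\ref{lem:regular}. For any weight $v$ and interval $I$,
\begin{equation}\label{eq:scale}
\min_{t>0}F_I(tv)=|I|\big(1-\log|I|+\Phi_I(v;\mu)\big),
\end{equation}
and the minimum is attained when $\mu(tv)=|I|$. With $I=[0,\pi]$, this gives $\Phi(w)\le\Phi^\star+\bigO(\eps)$. So Theorem~\ref{thm:local} settles the case $k\le k_0$.

Let $k>k_0$. Then $J\ge2$ and $k/J\le2K$. On each band, $\hat w\ge\max(\eps,\hat w_I)$. Therefore
\[
1+\Phi(\hat w)\le\mu(\hat w)-\int\log\hat w\le\eps+\text{the total price in Step 5}.
\]
It remains to exhibit options with total order at most $k$ and total price at most $1+\Phi^\star+\bigO(\eps)$.

The weight $w$ does not depend on the bands. So with probability at least $0.9$, Theorem~\ref{thm:bands} gives weights $w_I\in\W(m_I,\sigma)$, where we may take $m_I\ge1$, such that
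\begin{equation}\label{eq:start}
\sum_Im_I\le(1+\delta/4)k,\qquad\sum_IF_I(w_I)\le1+\Phi^\star+\bigO(\eps).
\end{equation}
Put $\tau=\eps/J$ and $Z_I=\int_I\log(w/\tau)$. Then $Z_I\ge0$ and $\delta\sum_IZ_I=\bigO(\eps)$. Call a band \emph{light} if $m_I\le m_0$, and \emph{heavy} otherwise.

\paragraph{Heavy bands.} Put $N=\lfloor(1-\delta)m_I/(2r)\rfloor$ and $\alpha=2rN/m_I$. Then $1-2\delta\le\alpha\le1-\delta$ and $1\le N\le k/(2r)$. Lemma~\ref{lem:maurey} gives $v\in\W(2r,\sigma)$ with
\[
|N\log v-\alpha\log w_I|\le\eta_I:=Cm_I\sqrt{\Lambda^3/r}\le Cm_I\eps/K .
\]
Let $w_I'=v^N\tau^{1-\alpha}e^{-\eta_I}$. Everywhere, $w_I'\le w_I^\alpha\tau^{1-\alpha}\le w_I+\tau$. On $I$, where $w_I\le w$, we have $\log w_I'\ge\log w_I-2\delta\log(w/\tau)-2\eta_I$. Thus
\begin{equation}\label{eq:heavy}
F_I(w_I')\le F_I(w_I)+\tau+2\delta Z_I+2\eta_I|I| .
\end{equation}
Comparing the $\ell_N$ and $\ell_1$ norms on at most $d$ atoms gives, for every weight $v'$,
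\[
\Phi_I(v'^N;\mu)\le N\Phi_I(v';\mu^{1/N})\le\Phi_I(v'^N;\mu)+N\log d .
\]
By Theorem~\ref{thm:local} and \eqref{eq:scale}, option (iii) with this $N$ has price at most $F_I(w_I')+\bigO(N\Lambda|I|)$, and $N\Lambda=\bigO(\eta_I)$. Its order is at most $(1-\delta)m_I$. Also
\[
\sum_I\eta_I|I|\le\frac{C\eps}K\cdot\frac2J\sum_Im_I=\bigO(\eps).
\]
By \eqref{eq:heavy}, these options raise the total price in \eqref{eq:start} by $\bigO(\eps)$.

\paragraph{Light bands.} Option (ii) with $m=m_I$ has price at most $F_I(w_I)+\bigO(\eps|I|)$. Option (i) has price at most $F_I(w_I)+Z_I$, because $F_I(w_I)\ge-\int_I\log w$. Let $k'$ be the sum of $m_I$ over the light bands.

If $k'\le\delta k/4$, use option (ii) on all of them. The total order is then at most $(1-\delta)(1+\delta/4)k+\delta k/4\le k$.

Otherwise $m_0\le\delta k'$, since $k>k_0$. Sort the light bands by increasing $Z_I/m_I$. Use option (i) on the shortest initial segment whose orders sum to at least $\delta k'$, and option (ii) on the rest. The orders in that segment sum to at most $2\delta k'$. By the sorting, its values $Z_I$ sum to at most $2\delta\sum_IZ_I=\bigO(\eps)$. The total order is at most $(1-\delta)(1+\delta/4)k\le k$.

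In both cases the total price is at most $1+\Phi^\star+\bigO(\eps)$, as required.

\paragraph{Probability and running time.} The sketch and the bands each fail with probability at most $0.1$. After the pass, the algorithm makes $\bigO(k^2)$ calls to $\mathtt{Fit}$, each with $d=(k/\eps)^{\bigO(1)}$ and $M=(\Lambda/\eps)^{\bigO(1)}$. The other steps cost $(k/\eps)^{\bigO(1)}$. The term $\log k$ in $\Lambda$ contributes a factor $k^{o(1)}$, and \eqref{eq:time} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:css} (Conditional Likelihood)}
\begin{proof}
Fix a model $(\phi,\theta)$. Take $\Psi$ from Lemma~\ref{lem:long} for $\theta_\rho$, and put $P=\phi\Psi$. Then $XP=(\theta\Psi)(X\phi/\theta)$. By \eqref{eq:damp}, the polynomial $\theta\Psi$ has modulus at most $1+\bigO(\eps)$ on the unit circle. The coefficients of $z,\dots,z^n$ in $XP$ depend only on $e_1,\dots,e_n$, so their squares sum to at most $(1+\bigO(\eps))S_n(\phi,\theta)$.

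The coefficient vector of $XP$ lies in the range of $\bm A$. So the square of its $t$-th entry is at most $\ell(t)\|XP\|^2$. Therefore
\[
(1+\bigO(\eps))S_n(\phi,\theta)\ge(1-\ell)\|XP\|^2\ge(1-\ell)(1-\eps)^2S^\star .
\]
Combine this with $S_n(\hat\phi,\hat\theta)\le S(\hat\phi,\hat\theta)\le(1+\bigO(\eps))S^\star$.
\end{proof}

\end{document}
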